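\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cN}{\mathcal{N}}

\title{Sharp tail conditions for general multiple tests\\ for functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tests of Munko et al.\ (2023) for heteroscedastic functional data integrate point-wise Hotelling statistics and calibrate them by a Gaussian parametric bootstrap. They are asymptotically valid for each fixed distribution satisfying their assumptions. We determine how far this can be improved to validity that is uniform over all dependence structures of the curves. Consider a fixed number of groups of comparable sizes and a level below $1/2$. Let the standardized curves have uniformly bounded marginal densities, marginal tails at most $F$, and $L^2$-norm tails at most $G\le F$. For every hypothesis matrix, the global test keeps its asymptotic level uniformly over this class if and only if $F(x)=o(x^{-5/2})$ and $G(x)=o(x^{-4})$. Necessity follows from two explicit families of smooth curves. The same conditions give uniform strong control of the family-wise error rate by the multiple test. If $x^{5/2}F(x)$ or $x^4G(x)$ is unbounded, the worst-case error of both tests tends to one along a subsequence. When $x^4G(x)$ is unbounded, no test of any kind is both uniformly valid and as powerful as the global test.
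\end{abstract}

\section{Introduction}

Mean functions are often compared by computing a classical statistic at each time point and integrating it. For the one-way functional analysis of variance, Zhang and Liang \cite{ZL} did so with the $F$-statistic. Munko, Ditzhaus, Pauly, Smaga and Zhang \cite{M} removed the assumption of equal covariance functions. They introduced the globalizing point-wise Hotelling's $T^2$-test (GPH), a Gaussian parametric bootstrap for it, and a multiple version (mGPH). Their limit theorems keep the distribution of the curves fixed, and require a fourth moment of the $L^2$-norm and a continuity condition.

Such theorems leave open whether any sample size is large enough for a whole class of distributions. For Student's test, Romano \cite{Rom} showed that uniform integrability of the standardized squares is enough. For curves there is a further nuisance parameter, the dependence over time. It determines an effective dimension, which may exceed the sample size.

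Related work therefore comes from high-dimensional statistics. Xu et al.\ \cite{XZW} and Fang and Koike \cite{FK} approximate the Euclidean norm of a sample mean. For isotropic data in dimension $d$, the latter prove bootstrap consistency if $d=o(n^{3/4})$ under fourth moments, and if $d=o(n)$ under sub-Gaussian tails. Giessing and Fan \cite{GF} treat $\ell_p$-norms under conditions on the accuracy of the covariance estimator. Ferger \cite{Fer} needs only two moments, for truncations of a fixed random element of $\ell^2$. Wang and Xu \cite{WX} allow arbitrary covariances, using a randomization test for a non-studentized statistic and a moment equivalence for all nonnegative quadratic forms. They also point out that the bootstrap overestimates the variance. For studentized coordinates, Jonsson \cite{Jon} showed that asymmetry inflates the second moment of a self-normalized sum, and Feng et al.\ \cite{Feng} corrected a sum-of-squares test for the bias that studentization causes. Su and Zhao \cite{SZ} recently obtained sharp results for rectangles, and thus for maxima of studentized means. Under arbitrary dependence and $q$ moments, their Gaussian approximation holds exactly when $d=o(n^{(q-2)/2})$. We know of no necessary and sufficient condition for an integrated studentized statistic.

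In this paper we find one, and it involves no dimension. Given bounded marginal densities and a level below $1/2$, the GPH test is uniformly valid exactly when the point-wise tails are $o(x^{-5/2})$ and the tails of the norm are $o(x^{-4})$.

Both exponents come from one scale. The bootstrap covariance has rank at most $n$, so the bootstrap statistic always fluctuates by at least order $n^{-1/2}$. This protects the test against smaller errors and not against larger ones. Rare local spikes bias the studentization by order $n^{-1/2}$ when the marginal tail is of order $x^{-5/2}$. A rare shock to the whole curve shifts the statistic by order $n^{-1/2}$ when the tail of the norm is of order $x^{-4}$. We turn these two mechanisms into counterexamples and prove that there is no third one.

Section~\ref{sec:setup} describes the tests and the classes of distributions. Section~\ref{sec:lower} contains the counterexamples, and Section~\ref{sec:upper} the matching positive result. Section~\ref{sec:all} gives a lower bound for arbitrary tests, and Section~\ref{sec:disc} concludes. All proofs are in the supplement that follows.

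\section{Uniform Linear Hypothesis Testing Problem}\label{sec:setup}

\subsection{Model and Hypotheses}

For $i\in\{1,\dots,k\}$, let $x_{i1},\dots,x_{in_i}$ be i.i.d.\ processes on $[0,1]$ with mean function $\eta_i$ and covariance function $\gamma_i$. The groups are independent, $n=\sum_in_i$, and $n_i/n\to\tau_i>0$. Let $\widehat\eta_i$ and $\widehat\gamma_i$ be the sample mean and the unbiased sample covariance, and put $\widehat\Sigma(t)=\mathrm{diag}(\widehat\gamma_i(t,t)/n_i)$. The GPH statistic for the hypothesis $H\eta=\mathbf c$ is
\[
T_n(H,\mathbf c)=\int_0^1\mathrm{TF}(t)\dd t,\qquad
\mathrm{TF}=(H\widehat\eta-\mathbf c)^\top(H\widehat\Sigma H^\top)^+(H\widehat\eta-\mathbf c).
\]
Its bootstrap counterpart $T_n^{\mathcal P}(H)$ is the same statistic, with $\mathbf c=0$, computed from $n_i$ centred Gaussian processes with covariance $\widehat\gamma_i$ in each group.

Fix nonzero matrices $H_1,\dots,H_R$ with $k$ columns, and draw $B=B_n\to\infty$ bootstrap samples. Let $q_{\ell,\beta}$ be the empirical $(1-\beta)$-quantile of the $B$ values of $T_n^{\mathcal P}(H_\ell)$. Let $\widetilde\beta$ be the largest $\beta\in\{0,1/B,\dots,(B-1)/B\}$ for which at most $\alpha B$ samples satisfy $T_n^{\mathcal P}(H_\ell)>q_{\ell,\beta}$ for some $\ell$. The mGPH test of \cite{M} rejects $H_\ell\eta=\mathbf c_\ell$ if $T_n(H_\ell,\mathbf c_\ell)>q_{\ell,\widetilde\beta}$. For $R=1$ it is the GPH test.

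We study the probability
\begin{equation}\label{eq:fwer}
\P\big(T_n(H_\ell,H_\ell\eta)>q_{\ell,\widetilde\beta}\text{ for some }\ell\big),
\end{equation}
which does not depend on $\eta$. It equals the family-wise error rate (FWER) when all hypotheses are true, and bounds the FWER in every other configuration.

\subsection{Assumptions}

Write $\sigma_i^2(t)=\gamma_i(t,t)$, let $X_i=(x_{i1}-\eta_i)/\sigma_i$ be the standardized curve, and let $\|\cdot\|$ be the $L^2[0,1]$-norm. Fix $L\ge1$ and non-increasing functions $F,G:[4,\infty)\to[0,\infty)$ with $G\le F$.

\begin{ass}
The class $\mathcal M(F,G)$ consists of all models such that, for every $i$:
\begin{enumerate}
\item[(B1)] The curves, $\eta_i$ and $\sigma_i$ are continuous, and $\sigma_i>0$.
\item[(B2)] For every $t$, $X_i(t)$ has a Lebesgue density bounded by $L$.
\item[(B3)] $\P(|X_i(t)|>x)\le F(x)$ for all $t$ and all $x\ge4$.
\item[(B4)] $\P(\|X_i\|>x)\le G(x)$ for all $x\ge4$.
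\end{enumerate}
\end{ass}

Let $\Err_n(F,G)$ be the supremum of \eqref{eq:fwer} over $\mathcal M(F,G)$, and set
\[
f=\limsup_{x\to\infty}x^{5/2}F(x),\qquad g=\limsup_{x\to\infty}x^4G(x).
\]

\begin{rem}[On the Assumptions]
There is no bound on the roughness of the curves, on their correlations, or on the ratios $\sigma_i/\sigma_j$. The requirement $G\le F$ is natural because $\E\|X_i\|^p\le\sup_t\E|X_i(t)|^p$ for $p\ge2$. The cut-off $4$ only ensures that the class contains the bounded noise used below. Condition (B2) keeps the variance estimators away from zero, and Proposition~\ref{prop:dens} shows that it cannot simply be omitted.
\end{rem}

\section{Counterexamples}\label{sec:lower}

\begin{theo}\label{thm:lower}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $R=1$, and $f>0$ or $g>0$, then $\limsup_n\Err_n(F,G)>\alpha$.
\item[(b)] For every $R$, if $f=\infty$ or $g=\infty$, then $\limsup_n\Err_n(F,G)=1$.
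\end{enumerate}
\end{theo}

The examples depend on $n$. Each of them has bounded, infinitely differentiable curves and satisfies all distributional assumptions of \cite{M}. We describe them for one group of size $n$, with mean zero. The proof embeds them into an arbitrary design.

\paragraph{Background noise.}
Divide $[0,1]$ into intervals, called blocks. The \emph{core} of a block is its central part of relative length $1-n^{-4}$. Choose smooth functions $\varphi_j$ with $\sum_j\varphi_j^2=1$, such that $\varphi_j=1$ on the $j$th core and at most two of them are nonzero at any point. With $U_j$ independent and uniform on $[-\sqrt3,\sqrt3]$, let
\[
U(t)=\sum_j\varphi_j(t)U_j .
\]
Then $|U(t)|\le\sqrt6$, and $U(t)$ has variance one and a density below $1/2$.

\paragraph{Local spikes.}
Fix $\lambda>0$ and $c\ge0$, and put $p=1/\lceil n^{5/4}/\lambda\rceil$. Start with a block of length $c/\sqrt n$ (omitted if $c=0$). Divide the rest into $n^6$ equal \emph{superblocks}, each consisting of $1/p$ equal blocks. Independently of $U$ and of each other, every superblock selects one of its blocks uniformly at random. Let $\Xi_j$ indicate that block $j$ is selected, and let $\chi_j$ be smooth, $[0,1]$-valued, supported in block $j$ and equal to one on its core. The curve is
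\begin{equation}\label{eq:spike}
x(t)=U(t)+\sqrt n\sum_j\chi_j(t)(\Xi_j-p),
\end{equation}
where the sum omits the initial block. Its norm is below $4$ for large $n$.

\paragraph{Common shock.}
Fix $\vartheta\ge0$ and $\varepsilon>0$, and use $n^6$ equal blocks. With an independent Bernoulli variable $\Xi$ of mean $\varepsilon/n$, the curve is
\begin{equation}\label{eq:shock}
x(t)=U(t)+\vartheta n^{1/4}(\Xi-\varepsilon/n).
\end{equation}
Its point-wise fourth moments are bounded in $n$.

\begin{rem}[Size of the Effect]
Let $H$ have rank one, as in a two-sample comparison, and let $\alpha=5\%$. With $\lambda=2.7$ and $c=0$, the spikes drive the size to one, although $\sup_t\E|X(t)|^{5/2}$ stays bounded. With $\vartheta^4=6$ and $\varepsilon=1$, the shock gives an asymptotic size of at least $e^{-1}>36\%$. The point-wise kurtosis is then eventually below $8.5$, less than that of the $t_5$-distribution used in the simulations of \cite{M}. In particular, a uniform bound in the fourth moment condition (A5) of \cite{M} does not give uniform validity. Both numbers follow from \eqref{eq:limspike} and \eqref{eq:limshock} below with $\varsigma=\sqrt2$.
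\end{rem}

\begin{prop}\label{prop:dens}
If (B2) is dropped from the definition of the class, then $\Err_n(0,0)\to1$ for every $R$ and every $\alpha\in(0,1)$.
\end{prop}

\section{Uniform Validity of the Parametric Bootstrap}\label{sec:upper}

The two examples exhaust the ways in which the tests can fail on $\mathcal M(F,G)$.

\begin{theo}\label{thm:upper}
Let $\alpha\in(0,1/2)$ and $f=g=0$. Then $\limsup_n\Err_n(F,G)\le\alpha$ for every $R$ and all $H_1,\dots,H_R$.
\end{theo}

The bootstrap need not be consistent here. We show that it approximates the null distribution of the vector of statistics plus an independent Gaussian vector. Ehrhard's inequality then shows that this extra noise can only make the test conservative.

\begin{cor}
Let $\alpha\in(0,1/2)$ and $H\ne0$. The GPH test has asymptotic level $\alpha$ uniformly over $\mathcal M(F,G)$ if and only if
\[
F(x)=o(x^{-5/2})\qquad\text{and}\qquad G(x)=o(x^{-4}).
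\]
For $F(x)=Cx^{-p_1}$ and $G(x)=Cx^{-p_2}$ with $C>0$ and $0<p_1\le p_2$, this means $p_1>5/2$ and $p_2>4$.
\end{cor}

\section{General Tests}\label{sec:all}

One might hope to lower the exponent $4$ by changing the statistic or the calibration. This is impossible without losing power.

\begin{theo}\label{thm:all}
Let $\alpha\in(0,1)$, $H\ne0$ and $g=\infty$. Along a subsequence of sample sizes, there are alternatives to $H\eta=0$ in $\mathcal M(0,0)$ with the following properties.
\begin{enumerate}
\item[(a)] The power of the GPH test tends to one.
\item[(b)] Every sequence of tests whose size over the null models in $\mathcal M(F,G)$ is at most $\alpha+o(1)$ has power at most $\alpha+o(1)$.
\end{enumerate}
\end{theo}

The proof hides a mean shift in an event that is rarely observed, a device that goes back to Bahadur and Savage \cite{BS}.

\section{Discussion and Outlook}\label{sec:disc}

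Under bounded marginal densities, the point-wise guarantee of \cite{M} extends to all dependence structures exactly as far as the exponents $5/2$ and $4$ permit. The first is needed because of the point-wise studentization, and fewer than three moments are enough there. The second is a price that every equally powerful test has to pay.

Our statements are asymptotic. The counterexamples oscillate rapidly, and we have not tried to minimize their number of blocks. For $R>1$, Theorems~\ref{thm:lower} and~\ref{thm:upper} leave open the boundary case in which $f$ and $g$ are finite and not both zero. We also prove the necessity of $5/2$ only for the tests of \cite{M}. It would be interesting to know whether a bias-corrected, scale-invariant statistic can lower this exponent.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Auxiliary Theorems}

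A family of standardized processes is called \emph{regular} if, uniformly over the family and almost all $t$, (B2) holds, $x^{5/2}\P(|X(t)|>x)\to0$ as $x\to\infty$, and $\E\|X\|^{7/2}$ is bounded. The standardized Gaussian processes form a regular family, and so does $\mathcal M(F,G)$ if $f=g=0$. Constants $C$ and $o(\cdot)$-terms are uniform over the family, the functions $\sigma_i$ and $t$. Throughout, $n$ is large.

Index all observations by $a\in\{1,\dots,n\}$, and write $a\in i$ if $a$ belongs to group $i$. Let $X_a$ be the standardized curve, and define
\[
y_a=\frac{X_a}{\sqrt{n_i}},\quad Y_i=\sum_{a\in i}y_a,\quad V_i=\sum_{a\in i}y_a^2,\quad
D_i=\frac{\widehat\gamma_i(t,t)}{\gamma_i(t,t)}=\frac{n_iV_i-Y_i^2}{n_i-1},\quad A=\sum_i(Y_i^2+V_i).
\]
Fix $H$ of rank $h\geq1$. Take a measurable $k\times h$ matrix function whose columns are an orthonormal basis of the range of $\mathrm{diag}(\sigma_i(t)/\sqrt{n_i})H^\top$. Its rows $u_i(t)\in\R^h$ satisfy $\sum_iu_iu_i^\top=I$. Put
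\[
\zeta_a=u_iy_a\quad(a\in i),\qquad S=\sum_a\zeta_a,\qquad W(v)=\Big(\sum_iv_iu_iu_i^\top\Big)^{-1}.
\]
For $\mathbf c=H\eta$, and whenever all $D_i>0$,
\begin{equation}\label{eq:TF}
\mathrm{TF}=S^\top W(D)S\le\sum_iY_i^2/D_i .
\end{equation}
We abbreviate $T_n=T_n(H,H\eta)$. Let $K_a$ be the covariance operator of $\zeta_a$ on $L^2([0,1];\R^h)$, and let
\[
K=\sum_aK_a,\qquad \rho=\|K\|_{\HS}+n^{-1/2}.
\]
Then $\tr K=h$, and $0\preceq n_iK_a\preceq K$ for $a\in i$.

Let $v_0=1/(16\pi eL^2)$. Choose a smooth function $\psi(v)\ge\max(v,v_0/2)$ with bounded derivatives and with $\psi(v)=v$ for $v\ge v_0$. Set $\widetilde W(v)=W(\psi(v_1),\dots,\psi(v_k))$. This function and its derivatives up to order four are bounded, and $\widetilde W(1,\dots,1)=I$. Finally, let
\[
\widetilde T(t)=\sum_{a\ne b}\zeta_a^\top\widetilde W(V)\zeta_b .
\]

\begin{lemma}\label{lem:1}
Assume (B2) and bounded moments $\E|X_a(t)|^{9/4}$. Then $\E D_i^{-2}\le C$, and
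\[
\E|\mathrm{TF}-h-\widetilde T|+\E\big[A\,\|W(D)-\widetilde W(V)\|\big]\le C\,\E[A\min(1,A/n)]+Ce^{-n/C}.
\]
For a regular family the right side is $o(n^{-1/2})$.
\end{lemma}

\begin{proof}
If $D_i\le v$, some $a\in i$ satisfies $\sum_{b\in i}(X_b-X_a)^2\le2(n_i-1)v$; take $X_a$ closest to the group mean. A ball of radius $r$ in $\R^m$ has volume at most $(2\pi er^2/m)^{m/2}$. Conditioning on $X_a$ gives
\begin{equation}\label{eq:small}
\P(D_i\le v)\le n_i\big(v/(4v_0)\big)^{(n_i-1)/2}.
\end{equation}
Hence $\E[D_i^{-9};D_i<v_0]\le Ce^{-n/C}$ and $\E D_i^{-2}\le C$. Moreover,
\[
\|W(D)-\widetilde W(D)\|\le C\sum_iD_i^{-1}1\{D_i<v_0\},\qquad \|\widetilde W(D)-\widetilde W(V)\|\le C\min(1,A/n),
\]
the latter because $|D_i-V_i|\le CA/n$. The $L^{9/8}$-norm of $A$ is at most $Cn$, so H\"older's inequality bounds the second expectation as claimed.

For the first, note that $|S|^2\le A$ and
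\[
\widetilde T=S^\top\widetilde W(V)S-\tr\Big(\widetilde W(V)\sum_iV_iu_iu_i^\top\Big).
\]
The trace lies in $[0,h]$ and equals $h$ unless some $V_i<v_0$. That event has exponentially small probability by \eqref{eq:small}.

Now let the family be regular. The Fuk--Nagaev inequality \cite[Lemma~2.3]{Pet} gives
\[
\P(|Y_i|\ge x)\le\sum_{a\in i}\P(|y_a|\ge x/3)+2e^3(1+x^2/3)^{-3}.
\]
Truncation and Chernoff's bound give $\P(V_i\ge v)\le\sum_{a\in i}\P(y_a^2>v/3)+(e/v)^3$. Thus $\P(A>v)\le Cv^{-3}+o(n^{-1/4})v^{-5/4}$, uniformly in $v\ge1$. Consequently,
\[
\E[A\min(A,n)]\le C+o(n^{-1/4})\int_1^\infty\min(v,n)v^{-5/4}\dd v=o(n^{1/2}).\qedhere
\]
\end{proof}

The next lemma is the main estimate. It removes the studentization without any control of the dependence over time.

\begin{lemma}\label{lem:2}
Let the family be regular and $g_{ab}=\int\zeta_a^\top(\widetilde W(V)-I)\zeta_b\dd t$. Then
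\[
\E\Big(\sum_{a\ne b}g_{ab}\Big)^2+\sum_{a\ne b}\E g_{ab}^2=o(\rho^2).
\]
Consequently, $\E|T_n-h-\mathcal U|=o(\rho)$, where $\mathcal U=\sum_{a\ne b}\langle\zeta_a,\zeta_b\rangle$.
\end{lemma}

\begin{proof}
Fix $s,t$. Let $\Psi$ be the tensor product of $\widetilde W(V)-I$ at $s$ and at $t$. A superscript $(a)$ means that $y_a^2$ is deleted from $V$, and $\Delta_a\Psi=\Psi-\Psi^{(a)}$. Put $m_a=\min(1,y_a(s)^2+y_a(t)^2)$. For up to four distinct indices,
\begin{equation}\label{eq:diff}
|\Delta_{a_1}\cdots\Delta_{a_j}\Psi|\le C\,m_{a_1}\cdots m_{a_j},
\end{equation}
also after further deletions. To see this, use the bounded derivatives for the indices with $m_a<1$, and expand the other differences.

We need three quantities. Let $w(y)=|y|\min(1,y^2)$. Since $\int_0^\infty w'(y)y^{-5/2}\dd y<\infty$, dominated convergence gives
\[
\theta:=\sup_{a,t}\E\,w(y_a(t))=o(n^{-5/4}).
\]
Also $\E|y_a(s)|m_a\le4\theta$, and likewise at $t$. Next,
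\[
\kappa(s,t):=\sum_a|\E\,\zeta_a(s)\zeta_a(t)^\top|_{\mathrm F}\quad\text{satisfies}\quad\|\kappa\|_{L^2}\le k\|K\|_{\HS}.
\]
Finally, let $\omega(s,t)=\sum_a\E|y_a(s)y_a(t)|m_a$. By the Minkowski and Cauchy--Schwarz inequalities and $w(y)\le|y|^{3/2}$,
\begin{align*}
\iint\big(\E\,w(y_a(s))|y_a(t)|\big)^2\dd t\dd s&\le\int\big(\E\,w(y_a(s))\|y_a\|\big)^2\dd s\\
&\le\theta\,\E\Big[\|y_a\|^2\int w(y_a(s))\dd s\Big]\le\theta\,\E\|y_a\|^{7/2}=o(n^{-3}).
\end{align*}
Since $|y_a(s)y_a(t)|m_a\le w(y_a(s))|y_a(t)|+|y_a(s)|w(y_a(t))$, we get $\|\omega\|_{L^2}=o(n^{-1/2})$.

Now $\E g_{ab}g_{a'b'}$ is the integral of the expected contraction of $\Psi$ with $\zeta_a(s)\otimes\zeta_b(s)\otimes\zeta_{a'}(t)\otimes\zeta_{b'}(t)$. If an index $a$ occurs once, we may replace $\Psi$ by $\Delta_a\Psi$, because $\zeta_a$ is centred. If it occurs twice, we write $\Psi=\Psi^{(a)}+\Delta_a\Psi$. In the first part $\E\,\zeta_a(s)\otimes\zeta_a(t)$ factors out. In the second we use \eqref{eq:diff}. Summed over all index patterns with four, three and two distinct indices, the absolute values of the expectations are at most
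\[
Cn^4\theta^4,\qquad C(\kappa+\omega)n^2\theta^2,\qquad C\Big(\kappa^2\sup_{a\ne b}\E|\Psi^{(a)(b)}|+\kappa\omega+\omega^2\Big),
\]
respectively. The supremum tends to zero by the weak law of large numbers, since the variables $X_a(t)^2$ are uniformly integrable. As $n^2\theta^2=o(n^{-1/2})$, all three bounds integrate to $o(\rho^2)$. The last assertion follows from Lemma~\ref{lem:1}.
\end{proof}

We turn to the bootstrap, with conditional expectation $\E^*$. Define the $n\times n$ matrices
\[
M_{ab}=\int\zeta_a^\top W(D)\zeta_b\dd t,\qquad J=\bigoplus_i\sqrt{\tfrac{n_i}{n_i-1}}\Big(I-\tfrac1{n_i}\mathbf 1\mathbf 1^\top\Big),\qquad\widehat M=JMJ.
\]
Let $M^0$ have off-diagonal entries $\langle\zeta_a,\zeta_b\rangle$ and diagonal entries
\[
d_a=\int\frac{|\zeta_a|^2}{1+|\zeta_a|^2}\dd t.
\]

\begin{lemma}\label{lem:3}
The bootstrap can be realized together with a standard normal vector $e\in\R^n$, independent of the data and common to all $H$, such that the following holds.
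\begin{enumerate}
\item[(a)] Under (B2), almost surely $\tr\widehat M=h$ and $\E^*|T_n^{\mathcal P}-e^\top\widehat Me|\le\epsilon_n\|\widehat M\|_{\mathrm F}$, with deterministic $\epsilon_n\to0$.
\item[(b)] Let the family be regular. Let $I_a$ be indicators depending on $X_a$ only, with $\P(I_a=1\text{ for all }a)\to1$, and put $\nu^2=\sum_a\E d_a^2I_a$. Then
\[
T_n^{\mathcal P}-h=e^\top M^0e-\tr M^0+o_P(\rho+\nu).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Generate each bootstrap curve as $(n_i-1)^{-1/2}$ times a combination of the centred curves of group $i$ with independent standard normal weights. Let $e_a$ be the normalized sum of the weights given to curve $a$. The quadratic form in the bootstrap means with matrix $(H\widehat\Sigma H^\top)^+$ then integrates to $e^\top\widehat Me$.

Given the data, the bootstrap model is Gaussian and hence regular. In the notation above for that model, $e^\top\widehat Me=\|S^{\mathcal P}\|^2$. Comparing means and variances gives $\tr\widehat M=h$ and $\|K^{\mathcal P}\|_{\HS}=\|\widehat M\|_{\mathrm F}\ge h/\sqrt n$. Furthermore, $\mathcal U^{\mathcal P}=\|S^{\mathcal P}\|^2-\sum_a\|\zeta_a^{\mathcal P}\|^2$. The last sum has conditional mean $h$ and variance at most $C\|\widehat M\|_{\mathrm F}^2/n$. Now apply Lemma~\ref{lem:2} conditionally.

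(b) Clearly $\|M^0\|_{\mathrm F}=O_P(\rho+\nu)$. By (a) it suffices to prove $\|\widehat M-M^0\|_{\mathrm F}=o_P(\rho+\nu)$.

Let $M'$ be $M$ with $\widetilde W(V)$ in place of $W(D)$. By Lemma~\ref{lem:1},
\[
\|M-M'\|_{\mathrm F}\le\int A\|W(D)-\widetilde W(V)\|\dd t=o_P(n^{-1/2}).
\]
By Lemma~\ref{lem:2}, the off-diagonal part of $M'-M^0$ has norm $o_P(\rho)$.

For the diagonal, use $|\psi(v+z)/(1+z)-1|\le C|v-1|$ and $\psi(v+z)\ge(1+z)/C$ for $v,z\ge0$. Comparing $\widetilde W(V)^{-1}$ with $I+\zeta_a\zeta_a^\top$ in the Loewner order gives
\[
|M'_{aa}-d_a|\le C\int\frac{|\zeta_a|^2}{1+|\zeta_a|^2}\min\big(1,|V^{(a)}-\mathbf 1|\big)\dd t.
\]
The minimum is independent of $X_a$ and tends to zero in mean square, uniformly in $t$. By the Cauchy--Schwarz inequality, $\sum_a\E(M'_{aa}-d_a)^2I_a=o(\nu^2)$.

It remains to remove $J$. Let $\Pi$ be the orthogonal projection onto the span of the $k$ group indicators. Then $\|JM^0J-M^0\|_{\mathrm F}\le2\|M^0\Pi\|_{\mathrm F}+C\|M^0\|_{\mathrm F}/n$, and
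\[
\|M^0\Pi\|_{\mathrm F}^2\le\frac Cn\sum_a\Big[d_a^2+\sum_i\Big(\sum_{b\in i,\,b\ne a}\langle\zeta_a,\zeta_b\rangle\Big)^2\Big]=O_P\big((\rho+\nu)^2/n\big).\qedhere
\]
\end{proof}

Ehrhard's inequality \cite{Ehr} states that a Gaussian measure $\mu$ satisfies
\[
\Phi^{-1}\big(\mu(sC_1+(1-s)C_2)\big)\ge s\Phi^{-1}(\mu(C_1))+(1-s)\Phi^{-1}(\mu(C_2))
\]
for $s\in[0,1]$ and closed convex sets with $0<\mu(C_j)<1$. It also holds in separable Hilbert spaces \cite[Section~4.2]{Bog}. Its use for distribution functions of convex functionals is well known; see, e.g., \cite{PV}. Inequalities between vectors are meant component-wise.

\begin{lemma}\label{lem:4}
Let $Z_1,\dots,Z_R$ be jointly Gaussian, centred, nonzero elements of separable Hilbert spaces, and put $Q_\ell=\|Z_\ell\|^2-\E\|Z_\ell\|^2$. Let $N$ be an independent centred Gaussian vector in $\R^R$. If $\P(Q+N\le y)>1/2$, then $\P(Q\le y)\ge\P(Q+N\le y)$.
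\end{lemma}

\begin{proof}
Let $\phi(y)=\Phi^{-1}(\P(Q\le y))$. By Ehrhard's inequality, $\phi$ is concave on the open set where $y_\ell>-\E\|Z_\ell\|^2$ for all $\ell$. It is finite there and equals $-\infty$ elsewhere. Our $y$ lies in this set, since otherwise $\P(Q+N\le y)\le\P(N_\ell<0)\le1/2$ for some $\ell$. With a supergradient $v$ of $\phi$ at $y$,
\[
\frac12<\P(Q+N\le y)\le\E\,\Phi\big(\phi(y)-v^\top N\big)=\Phi\Big(\frac{\phi(y)}{\sqrt{1+\operatorname{Var}(v^\top N)}}\Big).
\]
Hence $\phi(y)>0$, and the right side is at most $\Phi(\phi(y))$.
\end{proof}

\section{Proofs}

The next two lemmas concern one group, with $k=1$ and $H=1$. The variables $\chi^2_1$ and $Z\sim N(0,1)$ are independent. Bootstrap limits are weak limits of conditional laws, in probability.

\begin{lemma}\label{lem:spike}
For the curves \eqref{eq:spike}, $\sqrt n(T_n-1)$ converges in law to $c(\chi^2_1-1)+\lambda^2/3$. The bootstrap limit of $\sqrt n(T_n^{\mathcal P}-1)$ is $c(\chi_1^2-1)+\sqrt2Z$.
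\end{lemma}

\begin{proof}
We have $1\le\sigma^2(t)\le1+np\to1$ and $|y_a|\le2$. Condition (B2) holds, and the $9/4$-moments are bounded.

Fix $t$ in a core of a superblock. Then $y_a=(U_a/\sqrt n+\Xi_a-p)/\sigma$, with independent uniform $U_a$ and Bernoulli $\Xi_a$. Since $|y_a|\le2$, we have $\E A^2\le C$, so Lemma~\ref{lem:1} gives $\E\,\mathrm{TF}=1+\E\widetilde T+O(1/n)$. As $y_1$ and $y_2$ are centred,
\[
\E\widetilde T=n(n-1)\,\E\big[y_1y_2\,\Delta_1\Delta_2\big(1/\psi(V)\big)\big].
\]
The double difference is at most $C\min(1,y_1^2)\min(1,y_2^2)$ in absolute value. On $\{\Xi_a=0\}$ we have $|y_a|^3\le Cn^{-3/2}=o(p)$. Therefore only the event $\Xi_1=\Xi_2=1$ contributes to order $p^2$. On this event $y_1,y_2\to1$ and $V^{(1)(2)}\to1$ in probability, so the double difference tends to $\frac13-2\cdot\frac12+1=\frac13$. Thus
\begin{equation}\label{eq:bias}
\E\,\mathrm{TF}=1+\big(\tfrac13+o(1)\big)n^2p^2=1+\big(\tfrac13\lambda^2+o(1)\big)n^{-1/2}.
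\end{equation}

At every $t$, $\E\,\mathrm{TF}^2\le Cn^4\,\E D^{-2}\le Cn^4$. The set outside the cores has measure $n^{-4}$ and contributes $O_P(n^{-2})$. The integrals over the cores of the $n^6$ superblocks are i.i.d., so their sum is within $O_P(1/n)$ of its mean. On the initial core, $\mathrm{TF}$ is a squared Student statistic of uniform variables and converges in law to $\chi_1^2$. With \eqref{eq:bias} this proves the first assertion.

For the bootstrap, $\widehat M=\int z(t)z(t)^\top\dd t$, where $z(t)\in\R^n$ is the centred data vector at $t$, scaled to unit length. By exchangeability, $\E\,zz^\top=(I-\Pi)/(n-1)$. Averaging over the superblocks gives, in Frobenius norm,
\[
\widehat M=\frac c{\sqrt n}z_0z_0^\top+\Big(1-\frac c{\sqrt n}\Big)\frac{I-\Pi}{n-1}+O_P(n^{-3}),
\]
where $z_0$ belongs to the initial core. Lemma~\ref{lem:3}(a) and the central limit theorem for $\chi^2_{n-2}$ finish the proof.
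\end{proof}

\begin{lemma}\label{lem:shock}
For the curves \eqref{eq:shock}, let $\cN_n=\sum_a\Xi_a$. Then
\[
\sqrt n(T_n-1)=\vartheta^2\big((\cN_n-\varepsilon)^2-\cN_n\big)+o_P(1).
\]
On $\{\cN_n=m\}$, the bootstrap limit of $\sqrt n(T_n^{\mathcal P}-1)$ is $\vartheta^2m(\chi_1^2-1)+\sqrt2Z$.
\end{lemma}

\begin{proof}
The point-wise fourth moments are bounded, so the family is regular. With $I_a=1$ we have $\nu=O(n^{-1/2})$. Let $U_{(a)}$ be the background curve of observation $a$. The variables $\langle U_{(a)},U_{(b)}\rangle-1\{a=b\}$ and $\langle U_{(a)},1\rangle$ are $O(n^{-3})$ in root mean square. Hence $\rho=O(n^{-1/2})$ and
\[
\sigma^2\langle\zeta_a,\zeta_b\rangle=\frac{1\{a=b\}}n+\frac{\vartheta^2}{\sqrt n}\Big(\Xi_a-\frac\varepsilon n\Big)\Big(\Xi_b-\frac\varepsilon n\Big)+O_{L^2}(n^{-3}),\qquad\sigma^2\to1.
\]
Summing over $a\ne b$ and applying Lemma~\ref{lem:2} gives the first assertion.

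Since $|\zeta_a(t)|^2\le Cn^{-1/2}$, we have $d_a=\|\zeta_a\|^2(1+O(n^{-1/2}))$. Thus $M^0=I/n+\vartheta^2n^{-1/2}\Xi\Xi^\top+o_P(n^{-1/2})$ in Frobenius norm, where $\Xi=(\Xi_a)_a$. Lemma~\ref{lem:3}(b) gives the second assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Step 1: embedding.} Consider the GPH test for $H=H_1$. Choose a set $\mathcal I$ of $h$ groups whose columns in $H$ are linearly independent, and relabel so that $1\in\mathcal I$. Group $1$ receives \eqref{eq:spike} or \eqref{eq:shock}, with $n_1$ in place of $n$. Every other group receives \eqref{eq:shock} with $\vartheta=0$ and its own sample size. Multiply the curves outside $\mathcal I$ by $\delta>0$, which does not change the standardized curves.

Fix $n$ and let $\delta\to0$. Then $\mathrm{TF}\to\sum_{i\in\mathcal I}Y_i^2/D_i$, and \eqref{eq:TF} provides an almost surely integrable majorant. So $T_n$ converges almost surely to the sum of the one-sample statistics of the groups in $\mathcal I$. The same holds for the $B$ bootstrap statistics. Rejection is an open condition on these $B+1$ numbers. By Fatou's lemma we can choose $\delta=\delta_n$ so that the rejection probability is at least that of the limiting test minus $1/n$.

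By Lemma~\ref{lem:shock} with $\vartheta=0$, the groups in $\mathcal I\setminus\{1\}$ add $o_P(1)$ to $\sqrt{n_1}(T_n-h)$, and independent normal terms to its bootstrap limit. Thus Lemmas~\ref{lem:spike} and~\ref{lem:shock} apply with $\sqrt2Z$ replaced by $\varsigma Z$, where $\varsigma^2=2\sum_{i\in\mathcal I}\tau_1/\tau_i$. The bootstrap limits have continuous, strictly increasing distribution functions, so the empirical quantiles converge. For the spikes, the lower limit of the rejection probability is therefore at least
\begin{equation}\label{eq:limspike}
\P\big(c\chi_1^2+\lambda^2/3>q_c\big),\qquad q_c=(1-\alpha)\text{-quantile of }c\chi_1^2+\varsigma Z.
\end{equation}
For the shock, with $\vartheta>0$ and $\cN$ Poisson with mean $\varepsilon$, it is at least
\begin{equation}\label{eq:limshock}
\P\big((\cN-\varepsilon)^2>q(\cN)\big),\qquad q(m)=(1-\alpha)\text{-quantile of }m\chi_1^2+\varsigma\vartheta^{-2}Z.
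\end{equation}

\emph{Step 2: membership in the class.} For the spikes, $\|X\|\le\sqrt6+\sqrt{n_1p}<4$ and $|X(t)|\le2\sqrt{n_1}$. Moreover, $|X(t)|\le4$ outside an event of probability $p$. So the model lies in $\mathcal M(F,G)$ once $F(2\sqrt{n_1})\ge\lambda n_1^{-5/4}$. For the shock, $\sup_t|X(t)|$ is at most $2\vartheta n_1^{1/4}$, and at most $4$ if $\Xi=0$. So it suffices that $G(2\vartheta n_1^{1/4})\ge\varepsilon/n_1$. By monotonicity and $n_1/n\to\tau_1$, these inequalities hold along a subsequence whenever
\[
2^{5/2}\lambda<f,\qquad\text{respectively}\qquad16\vartheta^4\varepsilon<g.
\]

\emph{Step 3: part (b).} By the union bound, $\widetilde\beta\ge\lfloor B\alpha/R\rfloor/B\ge\alpha':=\alpha/(2R)$. So the multiple test rejects whenever the GPH test for $H_1$ rejects at level $\alpha'$. If $f=\infty$, take $c=0$ and $\lambda^2/3>\varsigma\Phi^{-1}(1-\alpha')$. Then \eqref{eq:limspike} equals one. If $g=\infty$, take any $\varepsilon>0$ and $\vartheta^2\varepsilon^2>\varsigma\Phi^{-1}(1-\alpha')$. Then \eqref{eq:limshock} is at least $\P(\cN=0)=e^{-\varepsilon}$, and $\varepsilon$ is arbitrary.

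\emph{Step 4: part (a) for $f>0$.} Let $z=\Phi^{-1}(1-\alpha/2)$, so that $\P(\chi_1^2>z^2)=\alpha$. Let $k_z>0$ be the density of $\chi_1^2$ at $z^2$. Fix $0<\lambda<2^{-5/2}f$. By dominated convergence, as $c\to\infty$,
\[
\P\big(c\chi_1^2+\varsigma Z>cz^2+\lambda^2/3\big)=\alpha-\frac{k_z\lambda^2}{3c}+o(1/c).
\]
For large $c$ this gives $q_c<cz^2+\lambda^2/3$, so \eqref{eq:limspike} exceeds $\alpha$.

\emph{Step 5: part (a) for $g>0$.} Here we use that $\cN$ lives on a lattice. Fix $0<\mu<g/16$, put $\vartheta^4=\mu/\varepsilon$, and let $\varepsilon\to\infty$. For $m\in[\varepsilon/2,2\varepsilon]$, $q(m)/m$ is the quantile of $\chi_1^2+vZ$ with $v=O(\varepsilon^{-1/2})$. The tail function of $\chi_1^2$ is bounded, and smooth with nonzero slope near $z^2$. Since $\E Z=0$, this quantile is $z^2+O(v^2)$. Hence $q(m)\le mz^2+C$, and $(m-\varepsilon)^2\le q(m)$ implies
\[
|m-\varepsilon-z^2/2|\le\sqrt{\varepsilon z^2+z^4/4+C}=z\sqrt\varepsilon+o(1).
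\]
Choose arbitrarily large $\varepsilon$ such that $m_0=\varepsilon+z^2/2$ is an integer and $z\sqrt\varepsilon$ has fractional part in $[0.7,0.8]$. This is possible because the increments of $z\sqrt\varepsilon$ between consecutive values of $m_0$ tend to zero. The last display then forces $|m-m_0|\le m_1:=\lfloor z\sqrt\varepsilon\rfloor$.

Let $\varphi=\Phi'$. For bounded $x=(m-\varepsilon)/\sqrt\varepsilon$, Stirling's formula gives
\[
\P(\cN=m)=\frac{\varphi(x)}{\sqrt\varepsilon}\Big(1+\frac{x^3-3x}{6\sqrt\varepsilon}+O(1/\varepsilon)\Big).
\]
Sum by the midpoint rule. The endpoints are $(z^2/2\pm(m_1+\frac12))/\sqrt\varepsilon=\pm z+O(\varepsilon^{-1/2})$, so the odd term contributes $O(1/\varepsilon)$. Therefore
\[
\P(|\cN-m_0|\le m_1)=1-\alpha+\frac{2\varphi(z)\,(m_1+\frac12-z\sqrt\varepsilon)}{\sqrt\varepsilon}+O(1/\varepsilon)\le1-\alpha-\frac{0.4\,\varphi(z)}{\sqrt\varepsilon}+O(1/\varepsilon).
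\]
As $\P(\cN\notin[\varepsilon/2,2\varepsilon])=O(1/\varepsilon)$, the probability \eqref{eq:limshock} exceeds $\alpha$ for such a large $\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dens}}]
In group $1$, use $d=n_12^{n_1}$ equal blocks, and replace $U_j$ in the background noise by $\epsilon_j+U_j/d$ with independent random signs $\epsilon_j$. The standardized curves are bounded by $4$. With probability at least $1-e^{-n_1}$, all $n_1$ signs are positive on some block. On its core $Y_1^2/D_1\ge d^2/C$, so the one-sample statistic is at least $d/C\to\infty$. By \eqref{eq:TF} and the second moment of Student's distribution, $\E^*T_n^{\mathcal P}\le C$. Hence the critical values are $O_P(1)$. For fixed $n$ the marginal densities are bounded, so the embedding in Step~1 and the bound on $\widetilde\beta$ in Step~3 above apply.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
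It suffices to treat an arbitrary sequence of models in $\mathcal M(F,G)$, and we may pass to subsequences. The objects of Section~S1 now carry an index $\ell$, which we suppress when possible.

\emph{Step 1: truncation.} Since $g=0$, we can choose $\delta_n\to0$ so slowly that $I_a=1\{\|X_a\|\le\delta_nn^{1/4}\}$ satisfies
\[
\E\big[\|X_a\|^j(1-I_a)\big]=o(n^{(j-4)/4}),\qquad j=0,1,2.
\]
In particular, all $I_a$ equal one with probability tending to one. Let $\nu$ be as in Lemma~\ref{lem:3}(b), and put $r=\rho+\nu$. By uniform integrability and $d_a\le1$, we have $\sum_a\E d_aI_a\to h$. Hence $\nu^2\ge1/(2n)$ for large $n$.

Put $\mu_a=\E\zeta_aI_a$ and $\bar\zeta_a=\zeta_aI_a-\mu_a$. Then $\|\mu_a\|=o(n^{-5/4})$ and $\|\bar\zeta_a\|\le C\delta_nn^{-1/4}$. The covariance $\bar K$ of $\sum_a\bar\zeta_a$ satisfies $\bar K\preceq K$ and $\tr(K-\bar K)=o(n^{-1/2})$. If all $I_a=1$, then
\[
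\langle\zeta_a,\zeta_b\rangle-\langle\bar\zeta_a,\bar\zeta_b\rangle=\langle\bar\zeta_a,\mu_b\rangle+\langle\mu_a,\bar\zeta_b\rangle+\langle\mu_a,\mu_b\rangle .
\]
The sum of the right side over $a\ne b$ has mean $o(n^{-1/2})$ and variance at most $C\|K\|_{\HS}\,o(n^{-1/2})=o(\rho^2)$. The sum of its squares has mean $o(n^{-3/2})$.

Define $\xi_a=\bar\zeta_a/\sqrt r$ and $\bar d_a=d_aI_a/r$. Lemmas~\ref{lem:2} and~\ref{lem:3}(b) give
\begin{align}
(T_n-h)/r&=\sum_{a\ne b}\langle\xi_a,\xi_b\rangle+o_P(1),\label{eq:A}\\
(T_n^{\mathcal P}-h)/r&=\sum_{a\ne b}\langle e_a\xi_a,e_b\xi_b\rangle+\sum_a(e_a^2-1)\bar d_a+o_P(1).\label{eq:B}
\end{align}
Here $\|\xi_a\|\le C\delta_n$, $\bar d_a\le C\delta_n^2$ and $\sum_a\E\bar d_a^2\le1$. The operator $\Gamma=\bar K/r$ satisfies $\|\Gamma\|_{\HS}\le1$.

\emph{Step 2: Gaussian replacement.} We use Lindeberg's method for quadratic forms, as in \cite{XZW,WX}. Let $e'$ be an independent copy of $e$. For each $a$, consider the vector with the four blocks
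\[
(e_a\xi_{a\ell})_\ell,\qquad(e_a'\xi_{a\ell})_\ell,\qquad((e_a^2-1)\bar d_{a\ell})_\ell,\qquad((e_a'^2-1)\bar d_{a\ell})_\ell .
\]
Replace these vectors one at a time by independent centred Gaussian vectors with the same covariance. The main terms of \eqref{eq:B}, for $e$ and for $e'$, are affine in each vector. For a test function with bounded derivatives up to order three, the total error is thus bounded by a constant times the sum of the third absolute moments of the increments.

A quadratic increment has the form $2\langle\xi_a^\circ,\sum_{b\ne a}\xi_b^\circ\rangle$, where each $\xi_b^\circ$ is $e_b\xi_b$ (or $e_b'\xi_b$) or its Gaussian substitute. Let $\Gamma_b$ be its covariance, so that $\sum_b\Gamma_b=\Gamma$. In both cases,
\[
\E\langle\xi_b^\circ,v\rangle^4\le C\delta_n^2\|v\|^2\langle\Gamma_bv,v\rangle\quad\text{for all }v,\qquad
\E\|\xi_a^\circ\|^2\langle\Gamma\xi_a^\circ,\xi_a^\circ\rangle\le C\delta_n^2\tr(\Gamma\Gamma_a).
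\]
Conditioning on $\xi_a^\circ$ gives
\[
\sum_a\E\Big\langle\xi_a^\circ,\sum_{b\ne a}\xi_b^\circ\Big\rangle^4\le C\sum_a\E\|\xi_a^\circ\|^2\langle\Gamma\xi_a^\circ,\xi_a^\circ\rangle\le C\delta_n^2 .
\]
The second moments of these increments sum to at most $4\|\Gamma\|_{\HS}^2\le4$. By the Cauchy--Schwarz inequality their third moments sum to $O(\delta_n)$. The linear increments contribute $O(\delta_n^2)$. The same argument, without multipliers, applies to \eqref{eq:A}.

The four blocks are uncorrelated, so their Gaussian substitutes are independent. The first two have the covariance of $(\xi_{a\ell})_\ell$. Let $(Z_\ell)_\ell$ be the sum over $a$ of the substitutes of the first block, and put $Q_{n\ell}=\|Z_\ell\|^2-\E\|Z_\ell\|^2$. The Gaussian off-diagonal form differs from $Q_{n\ell}$ by a centred variable of variance $2\sum_a\|\Gamma_a\|_{\HS}^2=O(1/n)$. Let $N_n$ be the sum of the substitutes of the third block.

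Along a subsequence, $(Q_n,N_n)$ converges in law to some $(Q,N)$. We have shown that the vector $((T_{n\ell}-h_\ell)/r_\ell)_\ell$ converges in law to $Q$. We have also shown that two bootstrap replicates of it converge jointly to two independent copies of $Q^*=Q+N$. A second moment computation, as in Hoeffding \cite{Hoe}, shows that the empirical law of the $B$ replicates converges weakly in probability to the law of $Q^*$.

The marginals of $Q^*$ have no atoms. Indeed, $Q_{n\ell}+N_{n\ell}$ has variance $s_n^2=2(\|\bar K\|_{\HS}^2+\nu^2)/r^2\ge1/C$. Its characteristic function at $x$ has modulus at most $(1+2s_n^2x^2)^{-1/4}$. So the limiting characteristic function vanishes at infinity.

\emph{Step 3: critical values.} For $\beta\in(0,1)$ choose $y(\beta)$ with $\P(Q^*_\ell>y_\ell(\beta))=\beta$ for all $\ell$. Put $\pi(\beta)=1-\P(Q^*\le y(\beta))$. This function is continuous, and $\beta\le\pi(\beta)\le R\beta$. Fix $\alpha'\in(\alpha,1/2)$, and choose $\beta'<\beta$ with $\pi(\beta)=\alpha'$ and $\pi(\beta')>\alpha$.

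Let $\widehat q_\ell=(q_{\ell,\widetilde\beta}-h_\ell)/r_\ell$. We claim that $\widehat q\ge y(\beta)$ with probability tending to one. Suppose that $\widehat q_\ell<y_\ell(\beta)$ for some $\ell$. Then $\widetilde\beta\ge\beta-o_P(1)$. Outside an event of vanishing probability, this forces $\widehat q\le y(\beta')$ in all coordinates. The fraction of replicates exceeding $\widehat q$ in some coordinate is then at least $\pi(\beta')-o_P(1)$. This contradicts the definition of $\widetilde\beta$ and proves the claim.

For small $\epsilon>0$, the point $y=y(\beta)-\epsilon\mathbf 1$ satisfies $\P(Q^*\le y)>1/2$. The portmanteau theorem and Lemma~\ref{lem:4} give
\[
\P(Q\le y)\ge\limsup_n\P(Q_n\le y)\ge\lim_n\P(Q_n+N_n\le y)=\P(Q^*\le y).
\]
Thus the upper limit of \eqref{eq:fwer} is at most $1-\P(Q^*\le y)$. Let $\epsilon\downarrow0$ and then $\alpha'\downarrow\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
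Fix $\varepsilon>0$ and $\vartheta>0$ with $\vartheta^2\varepsilon^2>\varsigma\Phi^{-1}(1-\alpha)$. Let $P_0$ be the embedded shock model from the proof of Theorem~\ref{thm:lower}. Since $g=\infty$, it lies in $\mathcal M(F,G)$ along a subsequence. Let $P_1$ be the law of the data given that no shock occurs.

Under $P_1$, the curves of group $1$ are i.i.d.\ copies of $U-\vartheta\varepsilon n_1^{-3/4}$. The first column of $H$ is nonzero, so $P_1$ is an alternative in $\mathcal M(0,0)$. By Lemma~\ref{lem:shock} with $m=0$, and with $\delta_n$ chosen as in Step~1 but under $P_1$, the power of the GPH test against $P_1$ tends to one. Every test $\phi_n$ satisfies
\[
\E_{P_0}\phi_n\ge(1-\varepsilon/n_1)^{n_1}\,\E_{P_1}\phi_n .
\]
Apply this with $\varepsilon=1/j$ at a sufficiently large sample size $n^{(j)}$, and let $j\to\infty$. Then the GPH power tends to one, and so does the factor $(1-\varepsilon/n_1)^{n_1}$.
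\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} R.~R. Bahadur, L.~J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Statist. 27 (1956) 1115--1122.
\bibitem{Bog} V.~I. Bogachev, Gaussian Measures, American Mathematical Society, 1998.
\bibitem{Ehr} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. 53 (1983) 281--301.
\bibitem{FK} X. Fang, Y. Koike, Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls, arXiv:2009.00339.
\bibitem{Feng} L. Feng, C. Zou, Z. Wang, L. Zhu, Two-sample Behrens--Fisher problem for high-dimensional data, Statist. Sinica 25 (2015) 1297--1312.
\bibitem{Fer} D. Ferger, Tests for the mean of high-dimensional data, arXiv:2605.16033.
\bibitem{GF} A. Giessing, J. Fan, A bootstrap hypothesis test for high-dimensional mean vectors, arXiv:2309.01254.
\bibitem{Hoe} W. Hoeffding, The large-sample power of tests based on permutations of observations, Ann. Math. Statist. 23 (1952) 169--192.
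\bibitem{Jon} F. Jonsson, On the quadratic moment of self-normalized sums, Statist. Probab. Lett. 80 (2010) 1289--1296.
\bibitem{M} M. Munko, M. Ditzhaus, M. Pauly, \L. Smaga, J.-T. Zhang, General multiple tests for functional data, arXiv:2306.15259 (2023).
\bibitem{PV} G. Paouris, P. Valettas, A Gaussian small deviation inequality for convex functions, Ann. Probab. 46 (2018) 1441--1454.
\bibitem{Pet} V.~V. Petrov, Limit Theorems of Probability Theory, Oxford University Press, 1995.
\bibitem{Rom} J.~P. Romano, On non-parametric testing, the uniform behaviour of the $t$-test, and related problems, Scand. J. Statist. 31 (2004) 567--584.
\bibitem{SZ} Z.-Y. Su, Y.-K. Zhao, Sharp high-dimensional self-normalized central limit theorems, arXiv:2611.31060.
\bibitem{WX} R. Wang, W. Xu, An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances, arXiv:2108.01860.
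\bibitem{XZW} M. Xu, D. Zhang, W.~B. Wu, Pearson's chi-squared statistics: approximation theory and beyond, Biometrika 106 (2019) 716--723.
\bibitem{ZL} J.-T. Zhang, X. Liang, One-way ANOVA for functional data via globalizing the pointwise $F$-test, Scand. J. Statist. 41 (2014) 51--71.
\end{thebibliography}

\end{document}
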